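\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{mdframed}
\usepackage{enumitem}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\Bern}{\mathcal{B}_K}
\newcommand{\Eall}{\bar{E}}
\newcommand{\arand}{\alpha_{\mathrm{rand}}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\LP}{\mathsf{LP}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}}

\title{Small Decision Trees for Counter MDPs\\ via Random Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Decision trees are a popular concise format for policies of Markov decision processes (MDPs). Existing tools search for such trees on the explicit state space, with no guarantee that a good small tree exists. This paper proves such a guarantee for MDPs with $d$ bounded counters, additive updates and arbitrary guards. Every policy that keeps a relative margin $\delta$ from the boundaries of the guards and takes $H$ steps in expectation is matched, up to an error $\varepsilon$, by a tree with $O(d\log^2(dH/\varepsilon)/\delta^2)^d$ leaves per command. This bound is independent of the counter ranges, the guards and the probabilities. For fixed $d$, a tree is computed from the symbolic model in randomized time polynomial in the size of the model, $1/\delta$ and $\log(H/\varepsilon)$. Our trees draw the bounds of their predicates at random from intervals. We show that this is unavoidable: with two counters, ordinary trees can need exponentially more leaves. For monotone counters, ordinary trees suffice. For reachability under several cost bounds with small step costs, small ordinary trees are $\varepsilon$-optimal without any margin.
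\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) are usually written as short programs over bounded integer variables. They become large because a few of these variables, such as battery levels, buffer contents, positions or deadlines, have a large range. A tabular policy inherits this size, which has motivated the representation of policies by decision trees (DTs)~\cite{dtcontrol,omdt,dtpaynt}. Andriushchenko, \v{C}e\v{s}ka, Junges and Mac\'{a}k~\cite{dtpaynt} synthesize DTs for MDPs with about a million states. Their method scales on the condition that the model has a good small DT, and it needs the explicit state space. Two questions remain: when does a good small tree exist, and can it be found without building the state space? \emph{This paper answers both questions for MDPs with a fixed number of counters, relative to the best policy that does not rely on the exact position of the guards.}

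\paragraph{Illustrative example.}
Consider a rover with a battery, a data buffer and a deadline, each ranging over a million values. There are $10^{18}$ states for every operating mode. An optimal policy may exploit the last unit of every resource, and its decisions may depend on the last digits of the counters. Now suppose that it is enough to compete with the policies that stay $1\%$ away from all limits. We show that the number of states then no longer matters. The size bound for the tree is the same for a million and for a billion values per counter, up to the logarithm of the mission length.

\paragraph{Problem setup.}
A \emph{counter MDP} has finitely many control states and $d$ bounded counters. Its commands have guards on the counters and add random integer vectors to them. A policy has \emph{margin} $\delta$ if every command it uses would still be available after changing each counter by a $\delta$-fraction of its range. We seek a small tree that is as good as every such policy, up to an error $\varepsilon$. The tree is evaluated in the original model and never violates a guard.

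\paragraph{State-of-the-art: Tree synthesis.}
The tool \textsc{dtControl}~\cite{dtcontrol} learns a DT from a given policy, and a recent extension trades value for size~\cite{dtcontroleps}. The tools \textsc{OMDT}~\cite{omdt} and \textsc{dtPaynt}~\cite{dtpaynt} optimize over all DTs of a given depth, which is NP-hard~\cite{dtpaynt}. These methods enumerate states, and they give no a priori bound on the size needed for a given value.

\paragraph{State-of-the-art: MDPs with counters.}
Exact analysis is EXPTIME-complete already for one counter with binary updates~\cite{haase}. Model checkers for cost bounds iterate over the counter values~\cite{hahn,multicost}. Rounding the costs gives approximation schemes for a fixed number of slightly relaxed constraints~\cite{anytime}. Since rounding errors accumulate, their running time is polynomial in the horizon $H$. This saves little in our setting: a counter with unit updates needs $n$ steps to cross a range of size $n$, and about $n^2$ steps if it has no drift.

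\paragraph{Our approach: Smoothing the flow of a policy.}
We do not round the counters. We consider the \emph{flow} of a policy, i.e., the expected number of times each command is used at each counter value. Additive updates commute with translations, so the convolution of a flow with a kernel again satisfies the flow equations. This step is exact, however long the runs are. With a polynomial kernel, the result is a polynomial of degree $O(\delta^{-2}\log(dH/\varepsilon))$ in each counter, with nonnegative Bernstein coefficients. A small linear program (LP) optimizes over all such flows. Its solution defines a policy, which we map to a tree.

\paragraph{Relation to tree templates.}
The templates of~\cite{dtpaynt} may leave the bound $b$ of a predicate $v\le b$ open within an interval, and synthesis then picks one value. We keep the interval and draw $b$ from it whenever the tree is evaluated. This extends the random action of~\cite{dtpaynt} from leaves to inner nodes. We call the result a \emph{random-bound DT} (RDT).

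\paragraph{Contributions.}
Our main result (Thm.~\ref{thm:main}) is that every counter MDP has an RDT that competes with all policies of margin $\delta$ and whose size is independent of the counter ranges. For fixed $d$, both the size and the synthesis time are polylogarithmic in $H$ and $1/\varepsilon$, and the time is polylogarithmic in the ranges. To our knowledge, no bound of this kind was known for any policy format. We then determine what the result needs. Ordinary DTs fail for two counters, even with the random action (Thm.~\ref{thm:separation}), but suffice for monotone counters (Thm.~\ref{thm:monotone}). A size of $\Omega(1/\delta)^d$ is necessary (Prop.~\ref{prop:parity}). The margin can be dropped for multiple cost bounds with small step costs (Thm.~\ref{thm:cost}) and for randomly perturbed guards (Prop.~\ref{prop:smoothed}).

\section{Background and Problem Statement}

\begin{definition}[Counter MDP]
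A \emph{counter MDP} is a tuple $\C=(Q,q_0,X,x_0,E)$ with a finite set $Q$ of control states, a range $X=\prod_{i=1}^d\{0,\dots,n_i\}$ where $n_i\ge1$, an initial state $(x_0,q_0)\in X\times Q$, and a finite set $E$ of \emph{commands}. A command $e$ has a source $q_e\in Q$, a \emph{guard} $G_e\subseteq X$ and finitely many \emph{outcomes} $o\in e$. An outcome has a probability $p_o$, a target $q_o\in Q\cup\{\top,\bot\}$ and an update $c_o\in\Z^d$ with $|c_{o,i}|\le n_i$. We require $\sum_{o\in e}p_o=1$ and $G_e+c_o\subseteq X$.
\end{definition}
Command $e$ is \emph{available} in state $(x,q)$ if $q=q_e$ and $x\in G_e$. Executing it is a \emph{step} and leads to $(x+c_o,q_o)$ with probability $p_o$. A run ends in the goal $\top$, in the sink $\bot$, or when the policy stops. A \emph{policy} may use memory and randomization. It may stop at any time, and it must stop if no command is available. We put $m=|Q|+|E|$.

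Guards are arbitrary sets in all existence results. For algorithms, they are Boolean combinations of predicates $x_i\le b$, all numbers are rationals written in binary, and $|\C|$ denotes the length of the encoding.

\paragraph{Specifications.}
The \emph{value} of a policy is its probability of reaching $\top$. We write $V(\C)$ for the maximal value. It is attained by a memoryless deterministic policy~\cite{puterman}. We write $V_H(\C)$ for the supremum over the policies that take at most $H$ steps in expectation. Rewards $w_e\in[0,1]$ with discount $\gamma$ are a special case: let $e$ go to $\top$ with probability $(1-\gamma)w_e$ and to $\bot$ with probability $(1-\gamma)(1-w_e)$, and take $H=1/(1-\gamma)$.

\begin{definition}[Margin]
Let $\|z\|=\max_i|z_i|/n_i$. For $G\subseteq X$ and $\delta\ge0$, let
\[
G^\delta=\{x\in\Z^d \mid x+z\in G \text{ for all } z\in\Z^d \text{ with } \|z\|\le\delta\}.
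\]
The counter MDP $\C^\delta$ results from $\C$ by replacing every guard $G_e$ by $G_e^\delta$.
\end{definition}
The triangle inequality gives $G^{\delta+\delta'}\subseteq(G^\delta)^{\delta'}$. The margin also applies to the ends of the range. Where an end is not meant as a constraint, one declares a range that is larger by a constant factor.

\subsection{Representing Policies as Trees with Random Bounds}
We identify $Q$ with an interval of integers. The \emph{variables} are $q,x_1,\dots,x_d$.

\begin{definition}[Random-bound decision tree]
An \emph{RDT} is a binary tree in which every inner node carries a variable $v$ and a finite interval $I\subseteq\Z$, and every leaf carries a command or the random action $\arand$. To evaluate an inner node, we draw $b\in I$ uniformly and go left iff $v\le b$. All draws are independent. A \emph{DT} is an RDT in which all intervals are singletons.
\end{definition}
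The tree is evaluated afresh in every step, so it induces a memoryless policy. As in~\cite{dtpaynt}, $\arand$ selects uniformly among the available commands, and it replaces a leaf command that is unavailable. The value of this policy is $V(\tree)$.

\begin{remark}[The fallback is irrelevant]
Let the \emph{strict value} $V^-(\tree)$ be the value obtained by stopping whenever the leaf is $\arand$ or unavailable. Then $V^-(\tree)\le V(\tree)$, and enlarging the guards cannot decrease $V^-(\tree)$. We prove all positive results for $V^-$ and all negative results for $V$.
\end{remark}

\subsection{Problem Statement}
\begin{mdframed}
\textbf{Margin synthesis problem}: Given a counter MDP $\C$, a horizon $H\ge1$ and $\delta,\varepsilon\in(0,\frac12]$, find a small RDT $\tree$ with $V(\tree)\ge V_H(\C^\delta)-\varepsilon$.
\end{mdframed}
We regard $d$ as fixed, and allow $n_1,\dots,n_d$, $H$ and $1/\varepsilon$ to be exponentially large.

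\section{Mapping Polynomial Policies to Trees}
\label{sec:mapping}
In this section, we identify a class of policies that always have small RDTs. For $K\ge1$ and $j\in\{0,\dots,2K\}^d$, consider the Bernstein polynomial
\[
B_j(x)=\prod_{i=1}^d(n_i+x_i)^{j_i}\,(2n_i-x_i)^{2K-j_i}.
\]
Let $\Bern$ be the set of nonnegative linear combinations of the $B_j$. Its members are nonnegative on $\Omega=\prod_i\{-n_i,\dots,2n_i\}$, and its nonzero members are positive on~$X$.

We extend $E$ to a set $\Eall$ of $m$ \emph{choices} by adding a choice $\stp_q$ with source $q$ for every $q\in Q$. The set of choices with source $q$ is $\Eall(q)$. In a tree, $\stp_q$ is represented by $\arand$.

\begin{definition}[Polynomial policy]
Let $f=(f_e)_{e\in\Eall}$ be a family in $\Bern$ and let $g_q=\sum_{e\in\Eall(q)}f_e$. The \emph{polynomial policy} $\pi_f$ selects $e\in\Eall(q)$ in state $(x,q)$ with probability $f_e(x)/g_q(x)$. If $g_q=0$, it selects $\stp_q$.
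\end{definition}

\begin{theorem}\emph{(Proof in App.~\ref{app:mapping}.)}
\label{thm:mapping}
For every such $f$ and $\beta\in(0,\frac12]$, there is an RDT with at most
\[
m\cdot\big((32Kd+1)(\lceil\log_2(1/\beta)\rceil+1)\big)^d
\]
leaves whose output distribution is within $\ell_1$-distance $\beta$ of $\pi_f$ in every state. It is computable in time polynomial in this bound and in the encoding length of $f$ and $X$.
\end{theorem}
The tree first locates $x$ in a small box by ordinary tests. Inside the box, a test with a random bound is a coin whose bias $t_i$ is linear in $x_i$. A chain of such tests is followed to depth at least $k$ with probability $t_i^k$. We attach to the exits of the chains the partial sums of the Taylor coefficients of $\pi_f$. Since the Bernstein coefficients are nonnegative and the box is small, these partial sums are probability distributions.

\section{Margin Synthesis Problem}
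We now show that polynomial policies of low degree are good enough, and that an LP finds one. We call $\C$ \emph{$\lambda$-leaky} if every command leads to $\bot$ with probability at least $\lambda>0$. Making a model $\lambda$-leaky costs at most $\lambda H$ for a policy with $H$ expected steps, so we first treat leaky models.

\subsection{LP encoding}
Fix a $\lambda$-leaky counter MDP $\C$, a radius $r\in(0,1]$ and an error $\beta\in(0,\frac12]$.

\paragraph{Kernel.}
Let $K=\lceil4r^{-2}\ln(2d/\beta)\rceil$. We use Landau's kernel~\cite{landau},
\[
\psi(z)=\frac1Z\prod_{i=1}^d\Big(1-\frac{z_i^2}{4n_i^2}\Big)^K ,
\]
where $Z$ makes $\psi$ a probability distribution on $\prod_i\{-2n_i,\dots,2n_i\}$. Let $\theta$ be a random vector with this distribution. In formulas, $\psi$ always denotes the polynomial, also outside this box.

\begin{lemma}\emph{(Proof in App.~\ref{app:lp}.)}
\label{lem:kernel}
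We have $\Pb[\|\theta\|>r]\le\beta$. For every $y\in X$, the polynomial $x\mapsto\psi(x-y)$ belongs to $\Bern$.
\end{lemma}

\paragraph{Encoding.}
Write $f[A]=\sum_{x\in A}f(x)$, and let $p_e^\top$ be the probability that $e$ leads to $\top$. The unknowns of $\LP(\C,r,\beta)$ are the $m(2K+1)^d$ nonnegative coefficients of a family $(f_e)_{e\in\Eall}$ in $\Bern$. The LP maximizes $\sum_{e\in E}p_e^\top f_e[G_e^r]$ subject to
\begin{gather}
\sum_{e\in\Eall(q)}f_e(x)=\mathbf 1_{q=q_0}\,\psi(x-x_0)+\sum_{e\in E}\ \sum_{o\in e:\,q_o=q}p_o\,f_e(x-c_o)\qquad(q\in Q),\label{eq:flow}\\
\sum_{e\in\Eall}f_e[\Omega]\le2/\lambda,\label{eq:mass}\\
\sum_{e\in E}f_e[\Omega\setminus G_e^r]\le\beta/\lambda.\label{eq:guard}
\end{gather}
Constraint~\eqref{eq:flow} is an identity of polynomials in $x$. It therefore amounts to $(2K+1)^d$ linear equations per control state, whatever the ranges are. Constraint~\eqref{eq:mass} bounds the length of the runs, and~\eqref{eq:guard} bounds the flow outside the guards.

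\paragraph{Correctness.}
For a tree $\tree$ and $z\in\Z^d$, let $\tree_z$ be the tree obtained by subtracting $z_i$ from every interval on $x_i$. It behaves on $x$ as $\tree$ does on $x+z$.

\begin{theorem}\emph{(Proof in App.~\ref{app:lp}.)}
\label{thm:lp}
$\LP(\C,r,\beta)$ has an optimal solution $f$. Let $\Lambda$ be its objective value, and let $\tree$ be the RDT of Thm.~\ref{thm:mapping} for $f$ and $\beta$. Then
\[
\Lambda\ge V(\C^{2r})-\beta/\lambda\qquad\text{and}\qquad\Ex\big[V^-(\tree_\theta)\big]\ge\Lambda-4\beta/\lambda .
\]
\end{theorem}

\subsection{Synthesis algorithm}
Theorem~\ref{thm:lp} shows that some shift of $\tree$ is good. We cannot search for this shift, since evaluating a tree would require the state space. Algorithm~\ref{alg:main} therefore first tightens the guards by a random amount. For most amounts, no shift is much better than the average in the tightened model, so few shifts can be much worse.

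\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{counter MDP $\C$, horizon $H$, margin $\delta$, error $\varepsilon$, failure probability $\eta$}
\Output{an RDT}
$\lambda\gets\varepsilon/(2H)$, \ $J\gets\lceil2\ln(4/\varepsilon)/\eta\rceil$, \ $r\gets\delta/(2J)$, \ $\beta\gets\lambda\varepsilon\eta/20$\;
$\C_\lambda\gets\C$, where each command first goes to $\bot$ with probability $\lambda$\;
draw $i\in\{0,\dots,J-1\}$ uniformly\;
$f\gets$ an optimal solution of $\LP(\C_\lambda^{2ri},r,\beta)$\;
$\tree\gets$ the RDT of Thm.~\ref{thm:mapping} for $f$ and $\beta$\;
draw $\theta$ from $\psi$ and \Return $\tree_\theta$\;
\caption{Margin synthesis}
\label{alg:main}
\end{algorithm}

\begin{theorem}[Main theorem]\emph{(Proof in App.~\ref{app:main}.)}
\label{thm:main}
Let $\C$ be a counter MDP with $d$ counters, $H\ge1$, $\delta,\varepsilon,\eta\in(0,\frac12]$ and $L=\log_2(dH/\varepsilon)$.
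\begin{enumerate}[label=(\roman*),topsep=2pt,leftmargin=2.2em]
\item There is an RDT $\tree$ with $m\cdot O(dL^2/\delta^2)^d$ leaves and $V(\tree)\ge V_H(\C^\delta)-\varepsilon$.
\item Algorithm~\ref{alg:main} runs in time $(|\C|L/(\delta\eta))^{O(d)}$. Its output has $m\cdot(dL/(\delta\eta))^{O(d)}$ leaves and satisfies the same inequality with probability at least $1-\eta$.
\item A number $\Lambda$ with $V_H(\C^\delta)-\varepsilon\le\Lambda\le V(\C)+\varepsilon$ is computable deterministically in time $(|\C|L/\delta)^{O(d)}$.
\end{enumerate}
\end{theorem}
All hidden constants are absolute. We assume nothing about noise, mixing, the size of the updates or the regularity of the value function. The tree in~(i) is also cheap to evaluate: it tests the counters $O(d\log(dL/\delta))$ times per decision in expectation.

\section{Theoretical Evaluation}
We now examine the assumptions of Thm.~\ref{thm:main} by means of four questions:
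\begin{enumerate}[topsep=2pt,leftmargin=2.5em]
\item[Q1:] \emph{Are random bounds necessary?}
\item[Q2:] \emph{For which models do ordinary DTs suffice?}
\item[Q3:] \emph{Is the dependence on $\delta$ and $d$ necessary?}
\item[Q4:] \emph{When are small trees near-optimal without a margin?}
\end{enumerate}

\subsection*{Q1: Comparison with ordinary DTs}
One might expect that a constant margin allows any policy to be replaced by one that is constant on the cells of a coarse grid. This is false.

\begin{theorem}\emph{(Proof in App.~\ref{app:separation}.)}
\label{thm:separation}
For infinitely many $n$, there is a counter MDP $\C$ with two counters of range $O(n)$ and with $m=O(\log n)$ such that
\[
V_{n^2}(\C^{1/64})\ge1-O(n^{-1/8}),
\]
but every DT with at most $n^{1/8}$ leaves has value $O(n^{-1/8})$. This holds even if leaves may carry arbitrary distributions over commands.
\end{theorem}
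In this model, a robot moves forward or backward along diagonals, and the right direction depends on the diagonal. A small DT must separate the two directions by a staircase with long steps. At a vertical step, the left side says forward and the right side says backward, so the robot is trapped. Randomized leaves can release it, but only after a long time.

\paragraph{Conclusion.}
By Thm.~\ref{thm:main}, the same model has an RDT with $O(\log^5n)$ leaves and value $1-O(n^{-1/8})$. Random bounds can thus be exponentially more concise than random actions.

\subsection*{Q2: Ordinary DTs for monotone counters}
The trap needs counters that move in both directions. A counter is \emph{monotone} if no update increases it or no update decreases it. Deadlines, consumed budgets and numbers of completed tasks are of this kind.

\begin{theorem}\emph{(Proof in App.~\ref{app:monotone}.)}
\label{thm:monotone}
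Let all counters of $\C$ be monotone and let $\delta,\varepsilon\in(0,\frac12]$. There is a DT $\tree$ with $|Q|\cdot O(\log(d/\varepsilon)/\delta^2)^d$ leaves and $V(\tree)\ge V(\C^\delta)-\varepsilon$.
\end{theorem}
Here the bounds are drawn once, at random, and then fixed. The size does not depend on the horizon.

\subsection*{Q3: Dependence on the margin and the number of counters}
\begin{proposition}\emph{(Proof in App.~\ref{app:parity}.)}
\label{prop:parity}
Let $k\ge2$ be a power of two and $\delta=1/(3k)$. There is a counter MDP $\C$ with $d$ counters and $m=O(d\log k)$ such that $V_H(\C^\delta)=1$ for some $H=O(dk)$, but every RDT with $s$ leaves has value at most $\frac12+s/(2k^d)$.
\end{proposition}

\paragraph{Conclusion.}
The factor $(1/\delta)^{O(d)}$ is optimal up to the constant in the exponent, and without a margin a single counter can force exponential size. The margin is also needed for the running time. Deciding whether an acyclic MDP with binary costs can reach its target within a cost bound with a given probability is PSPACE-hard~\cite[Thm.~7]{haase}. The optimal probability has polynomially many bits. Hence, a polynomial-time version of Thm.~\ref{thm:main}(iii) for $\delta=0$ would imply $\mathrm{P}=\mathrm{PSPACE}$.

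\subsection*{Q4: Near-optimality without a margin}
Our results give near-optimal trees whenever the margin costs little value. We prove this in two cases. The first is multi-cost-bounded reachability~\cite{multicost}.

\begin{theorem}\emph{(Proof in App.~\ref{app:cost}.)}
\label{thm:cost}
Consider an MDP with $k$ states whose transitions carry cost vectors in $\{0,\dots,c\}^d$, where $c\ge1$. The objective is to reach a goal with accumulated cost at most $(B_1,\dots,B_d)$. For $\varepsilon\in(0,\frac12]$, there is an $\varepsilon$-optimal DT over the state and the accumulated costs with $(kcd/\varepsilon)^{O(d)}$ leaves.
\end{theorem}
This tree is an ordinary DT and is compared with the true optimum. Its size bound depends neither on the cost bounds nor on the transition probabilities.

The second case covers counters that move in both directions. It shows that the margin is expensive only for exceptional guard constants.

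\begin{proposition}\emph{(Proof in App.~\ref{app:smoothed}.)}
\label{prop:smoothed}
Let the guards of $\C$ be unions of boxes with $g$ faces in total, and let $\kappa\in(0,1]$. Obtain $\tilde\C$ by moving every face $x_i=b$ inward by an independent uniform amount in $[0,\kappa n_i]$. For $\delta=\kappa\varepsilon\eta/g$, we have $V_H(\tilde\C^\delta)\ge V_H(\tilde\C)-\varepsilon$ with probability at least $1-\eta$.
\end{proposition}

\paragraph{Conclusion.}
On the perturbed model, Alg.~\ref{alg:main} returns a tree of value at least $V_H(\tilde\C)-2\varepsilon$ with probability at least $1-2\eta$. For fixed $d$, it takes time polynomial in $|\C|$, $\log H$ and $1/(\kappa\varepsilon\eta)$.

\section{Related Work}
The introduction covers tree synthesis and algorithms for cost bounds.

\paragraph{Concise policies for counters.}
For one-counter MDPs, near-optimal policies for termination may ignore the counter above an exponential threshold~\cite{bbek}. Ajdar\'{o}w et al.~\cite{interval} study the verification and realizability of policies that are constant on intervals of one counter, which correspond to DTs. Theorem~\ref{thm:separation} shows that the two-counter analogue of this class is not concise, even with a margin.

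\paragraph{Polynomial flows.}
Obtaining a controller as a quotient of densities goes back to Rantzer~\cite{rantzer}, and polynomial relaxations of flow LPs to Lasserre et al.~\cite{lasserre}. The closest method to ours is that of Korda, Henrion and Jones~\cite{korda}, who optimize over polynomial densities to obtain asymptotically optimal rational controllers for deterministic systems in continuous time. For MDPs, flows have been optimized over the span of given features, with guarantees relative to that span~\cite{dualalp}. Smoothing a flow by convolution is standard for the continuity equation~\cite{ags}, and making room for a convolution by perturbing the model is due to Krylov~\cite{krylov}. Our contribution here is a fixed polyhedral cone of flows that works for every counter MDP, with degree logarithmic in $H/\varepsilon$.

\paragraph{Randomized trees.}
Probabilistic splits are known from soft thresholds~\cite{quinlan} and from differentiable tree policies~\cite{silva}. The construction in Sec.~\ref{sec:mapping} is a simple Bernoulli factory~\cite{keane,nacu}. Theorem~\ref{thm:monotone} adapts the idea of replacing a deadline by a sum of memoryless delays~\cite{carr}. The proof of Thm.~\ref{thm:separation} uses Carne's bound for reversible chains~\cite{carne}.

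\section{Conclusion}
For MDPs with a fixed number of counters, a small margin guarantees a small tree, and this tree can be computed without the state space. In general the tree must have random bounds, while for monotone counters an ordinary DT is enough. The results are theoretical: we have not implemented the algorithm, and its constants are large. Three questions remain open: (1)~whether the results extend to resets and to counter-dependent probabilities, (2)~whether the dependence on $\log H$ is necessary, and (3)~whether a small amount of memory can replace the random bounds.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:mapping}}
\label{app:mapping}
Let $T=32Kd$ and $D=\lceil\log_2(1/\beta)\rceil$. Cut the range of $x_i$ into at most $T+1$ intervals of at most $h_i=\lceil n_i/T\rceil$ consecutive integers. The top of the tree determines $q$ and the box containing $x$ by binary search with ordinary tests. Fix $q$ and a box with lower corner $a$. If $g_q=0$, we attach the leaf $\stp_q$. Otherwise, we proceed as follows, with $e$ ranging over $\Eall(q)$.

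\paragraph{Local coordinates.}
For $x$ in the box, put $t_i=(x_i-a_i)/(2h_i)\in[0,\frac12)$. Then $x_i=a_i+s_it_i$, where $s_i=2h_i$ if $h_i\ge2$ and $s_i=0$ if $h_i=1$. If $h_i\ge2$, then $n_i>T$ and so $h_i\le2n_i/T$. In both cases, $s_i\le4n_i/T$. Using this substitution, we regard all polynomials as polynomials in $t$.

\paragraph{Taylor coefficients.}
For a power series $\varphi$ in $t$, let $|\varphi|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The factors $n_i+x_i$ and $2n_i-x_i$ are at least $n_i$ at $a$. Hence each equals its value at $a$ times $1+st_i$ for some $|s|\le4/T$. As $B_j$ has $2Kd$ such factors,
\[
\big|B_j/B_j(a)-1\big|_1\le(1+4/T)^{2Kd}-1\le \exp(1/4)-1<\tfrac13 .
\]
The bound is preserved by convex combinations. Thus $f_e=f_e(a)(1+\varphi_e)$ and $g_q=g_q(a)(1+\varphi)$, where $\varphi_e$ and $\varphi$ have no constant term and have norm at most $\frac13$. Therefore
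\[
\frac{f_e}{g_q}=\frac{f_e(a)}{g_q(a)}\Big(1+\frac{\varphi_e-\varphi}{1+\varphi}\Big)
\qquad\text{with}\qquad
\Big|\frac{\varphi_e-\varphi}{1+\varphi}\Big|_1\le\frac{2/3}{1-1/3}=1 .
\]
Write $f_e/g_q=\sum_{k\in\mathbb N^d}u_{e,k}t^k$. We have shown $\sum_{k\ne0}|u_{e,k}|\le u_{e,0}$. Since $\sum_ef_e/g_q=1$, we also have $\sum_eu_{e,0}=1$ and $\sum_eu_{e,k}=0$ for $k\ne0$. Hence, for every $j\in\{0,\dots,D\}^d$,
\[
\nu_j(e)=\sum_{k\le j}u_{e,k}\qquad\text{(componentwise order)}
\]
is a probability distribution on $\Eall(q)$.

\paragraph{The subtree.}
A test of $x_i$ with interval $\{a_i,\dots,a_i+2h_i-1\}$ goes right with probability $t_i$. For $i=1,\dots,d$ in turn, repeat this test until it goes left or has gone right $D$ times, and let $j_i$ be the number of right moves. This subtree has $(D+1)^d$ exits $j$, and it makes at most $2d$ tests in expectation.

At exit $j$ we sample from $\nu_j$ by a chain of biased coins, which has $|\Eall(q)|$ leaves. A coin with rational bias is a test of the variable $q$, whose value is known here, against a suitable interval. (The $\nu_j$ are rational for rational $f$, which is the only case we use. For real $f$, they can be rounded within the slack of the estimate below.)

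For $k\in\{0,\dots,D\}^d$ we have $\Pb[j\ge k]=t^k$. So the subtree outputs $e$ with probability $\sum_{k\in\{0,\dots,D\}^d}u_{e,k}t^k$. Every omitted term has $t^k\le2^{-D-1}$. The $\ell_1$-error is thus at most $2^{-D-1}\sum_eu_{e,0}\le\beta/2$.

Summing over boxes and control states gives the stated number of leaves. The required $u_{e,k}$ are obtained from $1/(1+\varphi)=\sum_{l}(-\varphi)^l$, where only $l\le dD$ matters and all products are truncated at degree $D$ in each variable. This takes polynomial time.\qed

\subsection{Proofs of Lemma~\ref{lem:kernel} and Theorem~\ref{thm:lp}}
\label{app:lp}
\paragraph{The kernel.}
Fix a coordinate, write $n=n_i$ and $w(z)=(1-z^2/(4n^2))^K$. For $A,B\ge0$ we have $1-(A+B)^2\le(1-A^2)(1-B^2)$. Hence $w(a+z)\le w(a)w(z)$ whenever $a,z\ge0$ and $a+z\le2n$. Summing over $z$, with $a=\lfloor rn\rfloor+1$, gives
\[
\Pb[\theta_i\ge a]\le w(a)\le \exp(-Kr^2/4)\le\beta/(2d).
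\]
Symmetry and a union bound give the first claim.

For $y\in X$, the polynomial $\psi(x-y)$ is a positive multiple of a product with $2K$ linear factors $2n_i\pm(x_i-y_i)$ for each $i$. Such a factor is nonnegative on $[-n_i,2n_i]$, so it is a nonnegative combination of $n_i+x_i$ and $2n_i-x_i$. Expanding the product gives a member of $\Bern$.\qed

\paragraph{Lower bound on $\Lambda$.}
Take an optimal policy of $\C^{2r}$. For $e\in\Eall$ and $y\in\Z^d$, let $\mu_e(y)$ be the expected number of times it makes choice $e$ at counter value $y$. The model is $\lambda$-leaky and a run stops at most once. Hence $\sum_{e\in E}\mu_e[X]\le1/\lambda$ and $\sum_{e\in\Eall}\mu_e[X]\le2/\lambda$. Moreover, $\sum_{e\in E}p_e^\top\mu_e[X]=V(\C^{2r})$. Counting the visits to $(y,q)$ gives, for all $y\in\Z^d$,
\[
\sum_{e\in\Eall(q)}\mu_e(y)=\mathbf 1_{(y,q)=(x_0,q_0)}+\sum_{e\in E}\ \sum_{o\in e:\,q_o=q}p_o\,\mu_e(y-c_o).
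\]
Put $f_e(x)=\sum_y\mu_e(y)\psi(x-y)$. Then $f_e\in\Bern$ by Lemma~\ref{lem:kernel}. Multiplying the last display by $\psi(x-y)$ and summing over $y$ yields~\eqref{eq:flow}.

For $x\in\Omega$ and $y\in X$ we have $\psi(x-y)=\Pb[y+\theta=x]$. So $f_e[\Omega]\le\mu_e[X]$, which gives~\eqref{eq:mass}. For $e\in E$, the support of $\mu_e$ lies in $G_e^{2r}$, and $y\in G_e^{2r}$ together with $\|\theta\|\le r$ implies $y+\theta\in G_e^r$. So $f_e[G_e^r]\ge(1-\beta)\mu_e[X]$. This gives~\eqref{eq:guard} and an objective value of at least $(1-\beta)V(\C^{2r})$. The feasible set is bounded by~\eqref{eq:mass}, so an optimum exists, and $\Lambda\ge V(\C^{2r})-\beta/\lambda$.

\paragraph{The value of the tree.}
Now let $f$ be optimal. Let $v(x,q)\in[0,1]$ be the strict value of $\tree$ in $\C^r$ from state $(x,q)$. Put $v(x,q)=0$ for $x\notin X$ and $q\in Q$, as well as $v(\cdot,\top)=1$ and $v(\cdot,\bot)=0$. Define
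\[
S=\sum_{q\in Q}\sum_{x\in X}g_q(x)v(x,q),\qquad
A=\sum_{e\in E}\sum_{x\in G_e^r}f_e(x)\sum_{o\in e:\,q_o\in Q}p_o\,v(x+c_o,q_o).
\]
We estimate $S$ in two ways. First, the tree is $\beta$-close to $\pi_f$, so for $x\in X$,
\[
g_q(x)v(x,q)\ge\sum_{e\in E:\ q_e=q,\ x\in G_e^r}f_e(x)\sum_{o\in e}p_o\,v(x+c_o,q_o)-\beta g_q(x).
\]
Summing and using~\eqref{eq:mass} gives $S\ge\Lambda+A-2\beta/\lambda$.

Second, substitute~\eqref{eq:flow} for $g_q$ in $S$. The initial term contributes $\Ex[v(x_0+\theta,q_0)]$. The other terms have the form $p_of_e(y)v(y+c_o,q_o)$ with $y+c_o\in X$. Hence $y\in\Omega$ and $f_e(y)\ge0$. The terms with $y\in G_e^r$ sum to $A$. The remaining ones sum to at most $\beta/\lambda$ by~\eqref{eq:guard}. Thus $S\le\Ex[v(x_0+\theta,q_0)]+A+\beta/\lambda$, and so
\[
\Ex[v(x_0+\theta,q_0)]\ge\Lambda-3\beta/\lambda .
\]
Finally, let $\|z\|\le r$. If $x+z\in G_e^r$, then $x\in G_e$. So every successful run of $\tree$ in $\C^r$ from $x_0+z$, translated by $-z$, is a successful run of $\tree_z$ in $\C$ with the same probability. Hence $V^-(\tree_z)\ge v(x_0+z,q_0)$. The event $\|\theta\|>r$ costs at most $\beta\le\beta/\lambda$.\qed

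\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We may assume that $\delta,\varepsilon,\eta$ and $1/H$ are powers of two, by rounding them down. Let $\lambda=\varepsilon/(2H)$ and let $\C_\lambda$ be as in Alg.~\ref{alg:main}. A policy with at most $H$ expected steps takes one of the new transitions to $\bot$ with probability at most $\lambda H$. Hence
\begin{equation}
V(\C_\lambda^\delta)\ge V_H(\C^\delta)-\varepsilon/2.\label{eq:leak}
\end{equation}
The value of a tree in $\C$ is at least its strict value in $\C_\lambda^s$, for every $s\ge0$.

\paragraph{Parts (i) and (iii).}
Apply Thm.~\ref{thm:lp} to $\C_\lambda$ with $r=\delta/2$ and $\beta=\lambda\varepsilon/10$. Some shift $z$ satisfies $V^-(\tree_z)\ge V(\C_\lambda^\delta)-\varepsilon/2$. We have $\log(1/\beta)=O(L)$ and $K=O(L/\delta^2)$, so~\eqref{eq:leak} and Thm.~\ref{thm:mapping} give~(i). The two inequalities of Thm.~\ref{thm:lp} also give $V_H(\C^\delta)-\varepsilon\le\Lambda\le V(\C)+\varepsilon$.

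\paragraph{Part (ii).}
Use the parameters of Alg.~\ref{alg:main}. Let $v_i=V(\C_\lambda^{2ri})$, so that $v_0\ge\dots\ge v_J=V(\C_\lambda^\delta)$. Let $Y$ be the strict value of the output in $\C_\lambda^{2ri}$. Then $Y\le v_i$. Since $G^{2r(i+1)}\subseteq(G^{2ri})^{2r}$, Thm.~\ref{thm:lp} gives
\[
\Ex[v_i-Y\mid i]\le v_i-v_{i+1}+5\beta/\lambda=v_i-v_{i+1}+\varepsilon\eta/4 .
\]
Put $a_i=v_i-v_J+\varepsilon/2\in[\varepsilon/2,2]$. By Markov's inequality,
\[
\Pb[Y<v_J-\varepsilon/2\mid i]=\Pb[v_i-Y>a_i\mid i]\le\frac{a_i-a_{i+1}}{a_i}+\frac\eta2\le\ln\frac{a_i}{a_{i+1}}+\frac\eta2 .
\]
The average over $i$ is at most $\ln(4/\varepsilon)/J+\eta/2\le\eta$. With~\eqref{eq:leak}, this proves the guarantee. The size bound follows from $K=(dL/(\delta\eta))^{O(1)}$.

\paragraph{Running time.}
Every guard is a union of cells of a grid with $O(|\C|)$ cuts per axis. Tightening by $s$ replaces each cut by at most two cuts, shifted by $\pm\lfloor sn_i\rfloor$. So all sets in the LP are computable disjoint unions of $|\C|^{O(d)}$ boxes. The sum of $B_j$ over a box is a product of sums of univariate polynomials of degree $2K$ over integer intervals. Each such sum is a polynomial of degree $2K+1$ in the endpoints and is found by interpolation. The same method gives $Z$ and the distribution functions of the $\theta_i$, so $\theta$ can be drawn by binary search from uniformly random integers. The equations~\eqref{eq:flow} are obtained by expanding polynomials. Thus the LP is constructed and solved in time $(|\C|K)^{O(d)}$. By Thm.~\ref{thm:mapping}, so is the tree.\qed

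\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}
\paragraph{The model.}
Let $n$ be a large power of $2^8$ and let $\lambda=n^{-3/2}$. For convenience, the counters $x,y$ range over $\{-32n,\dots,32n\}$, so margin $1/64$ means distance $n$. Every guard implicitly requires that the updates stay in range. The run starts at the origin in control state $\mathsf{home}$.
\begin{itemize}[topsep=2pt]
\item In $\mathsf{home}$, four commands change one counter by $\pm1$. The command $\mathsf{start}$ has the guard $|x|,|y|\le n$. It leads to $\top$ with probability $n^{-3/8}$. Otherwise, a chain of $O(\log n)$ coin flips adds a uniform vector from $\{-8n,\dots,8n-1\}^2$ and ends in $\mathsf{slide}$.
\item In $\mathsf{slide}$, the command $\mathsf{up}$ adds $(1,1)$ and is available outside $[5n,6n]\times[0,n]$. The command $\mathsf{down}$ adds $(-1,-1)$ and is available outside $[-6n,-5n]\times[0,n]$. Both lead to $\bot$ with probability $\lambda$ and otherwise stay in $\mathsf{slide}$. The command $\mathsf{back}$ has the guard $|y|\ge10n$ and leads to $\mathsf{home}$.
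\end{itemize}

\paragraph{A policy with margin.}
In $\mathsf{home}$, walk to the origin and play $\mathsf{start}$. In $\mathsf{slide}$, play $\mathsf{up}$ if $x\le y$ and $\mathsf{down}$ otherwise until $|y|=11n$, and then play $\mathsf{back}$. Sliding preserves $x-y$, and the two forbidden boxes satisfy $x-y\ge4n$ and $x-y\le-5n$, respectively. The counters stay within $\pm27n$. So this policy has margin $1/64$. It plays $\mathsf{start}$ at most $n^{3/8}$ times in expectation and slides for at most $19n$ steps each time. Its value is at least $1-19n^{-1/8}$, and it takes $O(n^{11/8})\le n^2$ steps in expectation.

\paragraph{A small DT has a trap.}
Take a DT with at most $n^{1/8}$ leaves and put $h=n^{7/8}/8$. Some interval $I\subseteq\{0,\dots,n\}$ of $8h$ integers is not split by any test of $y$. In $\mathsf{slide}$, for $y\in I$ and $|x|\le8n$, the induced policy therefore plays $\mathsf{up}$ with a probability $p(x)$ that does not depend on $y$, and plays $\mathsf{down}$ otherwise. The guards force $p=1$ on $[-6n,-5n]$ and $p=0$ on $[5n,6n]$.

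Consider the nearest-neighbour walk given by $p$, ignoring the transitions to $\bot$. Let $l(a)$ be its probability of reaching $a-h$ before $a+h$ from $a$. Then $l(-6n)=0$ and $l(6n)=1$. As $h$ divides $n$, there are $a$ and $a'=a+h$ in $[-6n,6n]$ with $l(a)\le\frac12<l(a')$. Call $(x,y)$ a \emph{trap point} if $a\le x\le a'$ and $y\pm2h\in I$. There are at least $4h^2$ trap points.

To return to $\mathsf{home}$ from a trap point, the walk must reach $a-h$ or $a'+h$, and until then $y$ stays in $I$. It first visits one of $a,a'$. From there, the probability of reaching $a-h$ or $a'+h$ before completing a round trip between $a$ and $a'$ is at most $1-(1-l(a))\,l(a')\le\frac34$.

\paragraph{A round trip is rarely survived.}
Let $P$ be the substochastic matrix of the walk on $\{a-h,\dots,a'+h\}$, and let $\Gamma=\sum_k(1-\lambda)^kP^k$. A round trip is completed without moving to $\bot$ with probability at most $\Gamma(a,a')\Gamma(a',a)$. Assume this product is nonzero. Define the symmetric matrix $A(z,z')=\sqrt{P(z,z')P(z',z)}$ and the number $R=\prod_{z=a}^{a'-1}P(z,z+1)/P(z+1,z)$.

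A path from $a$ to $a'$ crosses each edge between $a$ and $a'$ once more forward than backward, and crosses every other edge equally often in both directions. Hence $P^k(a,a')=R^{1/2}A^k(a,a')$, and likewise $P^k(a',a)=R^{-1/2}A^k(a,a')$.

We bound $A^k$ following Carne~\cite{carne}. For every vector $u$,
\[
2A(z,z+1)\,|u_zu_{z+1}|\le P(z,z+1)u_z^2+P(z+1,z)u_{z+1}^2 ,
\]
so $A$ has operator norm at most $1$. Let $T_j$ be the Chebyshev polynomials and let $S_k$ be a sum of $k$ independent uniform signs. The identity $\cos^k\phi=\Ex[\cos(S_k\phi)]$ gives $A^k=\Ex[T_{|S_k|}(A)]$. The entries of $T_j(A)$ are at most $1$, and its $(a,a')$ entry vanishes for $j<h$. So $A^k(a,a')\le\Pb[|S_k|\ge h]\le2\exp(-h^2/(2k))$. Since $\lambda k/2+h^2/(2k)\ge h\sqrt\lambda=n^{1/8}/8$,
\[
\sqrt{\Gamma(a,a')\Gamma(a',a)}\le\sum_{k\ge1}2\exp\Big(-\lambda k-\frac{h^2}{2k}\Big)\le\frac4\lambda\exp(-n^{1/8}/8)=o(1).
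\]

\paragraph{The value of the DT.}
For large $n$, a run at a trap point thus never returns to $\mathsf{home}$ with probability at least $\frac15$. Every $\mathsf{start}$ that does not reach $\top$ leads to each trap point with probability $(16n)^{-2}$. So it is the last $\mathsf{start}$ with probability $\Omega(h^2/n^2)=\Omega(n^{-1/4})$. The DT therefore plays $\mathsf{start}$ $O(n^{1/4})$ times in expectation, and its value is $O(n^{1/4}\cdot n^{-3/8})$.\qed

\subsection{Proof of Theorem~\ref{thm:monotone}}
\label{app:monotone}
By reflecting counters, assume that all updates are nonnegative.

\paragraph{Random cuts.}
Let $K=\lceil12\delta^{-2}\ln(4d/\varepsilon)\rceil$ and $\rho_i=\min(1,K/n_i)$. On axis $i$, declare every integer above $x_{0,i}$ a \emph{cut}, independently with probability $\rho_i$. For $x\ge x_0$, let $N_i(x)$ be the number of cuts up to $x_i$. For $j\in\mathbb N^d$, put $\hat x(j)_i=x_{0,i}+j_i/\rho_i$. Let $\mathcal E$ be the event that
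\[
\|\hat x(N(x))-x\|\le\delta/2\qquad\text{for all }x\in X\text{ with }x\ge x_0 .
\]
A coordinate with $\rho_i=1$ has no error. In any other coordinate, $\mathcal E$ fails only if a partial sum of centred Bernoulli variables, of total variance at most $K$, exceeds $\delta K/2$ in absolute value. By the maximal form of Bernstein's inequality, this has probability at most $2\exp(-\delta^2K/12)$. So $\Pb[\mathcal E]\ge1-\varepsilon/2$. On $\mathcal E$, all $N_i(x)$ with $x\in X$ are at most $2K$.

\paragraph{A coarse MDP.}
Let $\hat\C$ have the states $(j,q)$ with $j\in\{0,\dots,2K\}^d$. Command $e$ is available in $(j,q_e)$ if all integer points within distance $\delta/2$ of $\hat x(j)$ lie in $G_e$. Outcome $o$ adds to each $j_i$ an independent binomial variable with parameters $c_{o,i}$ and $\rho_i$. An overflow leads to $\bot$.

Run the commands on $(x,q)$ without checking guards or ranges. As counters never decrease, every step passes only over integers whose status as cuts has not been inspected before. Hence, for any policy that depends on the past outcomes and the past values of $N(x)$, the process $(N(x),q)$ has the transition probabilities of $\hat\C$ until an overflow.

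\paragraph{Comparison.}
First, run an optimal policy of $\C^\delta$. On $\mathcal E$ there is no overflow, and every command it uses is available in $\hat\C$ by the triangle inequality. Knowing past outcomes does not increase the maximal value of an MDP. So $\hat\C$ has value at least $V(\C^\delta)-\varepsilon/2$.

Second, let $\tau$ be an optimal memoryless deterministic policy of $\hat\C$. For fixed cuts, the map $(x,q)\mapsto\tau(N(x),q)$ is a DT $\tree$ that uses only the first $2K+1$ cuts on each axis. It has at most $|Q|(2K+2)^d$ leaves. On $\mathcal E$, induction on the steps shows that $x\in X$ and that every command chosen by $\tau$ is available at $x$ in $\C$. Hence $\Ex[V^-(\tree)]\ge V(\C^\delta)-\varepsilon$, and some choice of cuts attains this bound.\qed

\subsection{Proof of Proposition~\ref{prop:parity}}
\label{app:parity}
All counters have range $\{0,\dots,3k\}$ and start at $1$, so the margin is one unit. By $d\log_2k$ coin flips, guarded only by the range, the model sets $x_i=1+3j_i$ with $j$ uniform in $\{0,\dots,k-1\}^d$. The policy then chooses a bit, which is stored in the control state. For $i=1,\dots,d$, a command with guard $x_i\ge3$ subtracts $3$ from $x_i$ and flips the bit, and a command with guard $x_i\le2$ proceeds to the next counter. At the end, the run goes to $\top$ iff the bit is $0$.

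A run succeeds only if the chosen bit is the parity of $\sum_ij_i$. Choosing this parity gives value $1$ in $O(dk)$ steps. All counter values are congruent to $1$ modulo $3$, and all guards are satisfied with margin one.

Now fix the bounds that an RDT draws when it chooses the bit. Its leaves partition $\{0,\dots,k-1\}^d$ into at most $s$ boxes. In a box, the numbers of points with even and odd sum differ by at most one. So the choice is correct with probability at most $\frac12+s/(2k^d)$.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}
\label{app:cost}
\paragraph{The counter MDP.}
Let $x_i$ be $B_i+c$ plus the accumulated $i$-th cost, and let $n_i=2(B_i+c)$. Guard every command by the condition that the accumulated cost is at most $B$, and give each goal state one command leading to $\top$. All counters are monotone. Put
\[
\gamma=\frac{\varepsilon}{4k},\qquad\delta=\frac{\varepsilon\gamma}{128k^2cd},\qquad\Delta_i=\lfloor\delta n_i\rfloor .
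\]
Margin $\delta$ replaces each $B_i$ by $B_i-\Delta_i$. We show that this loses at most $\varepsilon/2$. Theorem~\ref{thm:monotone} with error $\varepsilon/2$ then finishes the proof. Only indices with $\Delta_i\ge1$ matter. For these, $B_i\ge1/(4\delta)\ge c$, and so $\Delta_i\le4\delta B_i$.

\paragraph{Skipping excursions.}
Let $\sigma$ be a policy of the given MDP and let $s$ be a state. An \emph{excursion} starts with a step from $s$ and lasts until the next visit to $s$ or the end of the run. Define a policy $\sigma'$ that simulates $\sigma$ and marks each excursion, at its start, independently with probability $\gamma$. It executes unmarked excursions in the MDP. It samples marked excursions internally without executing them, and stops if one of them does not return to $s$.

The simulated run has the law of $\sigma$ and is independent of the marks. If it reaches the goal and its last excursion is unmarked, then the real run is the simulated run with the marked excursions deleted.

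Start from a policy that is optimal for $B$, and apply this transformation for all $k$ states in turn. The probability that some stage marks a last excursion is at most $k\gamma=\varepsilon/4$.

\paragraph{The savings.}
Let $M_i=B_i/(2kc)$. Call $(s,i)$ \emph{bad} if the run entering the stage for $s$ is finite and has at least $M_i$ steps from $s$ with positive $i$-th cost, but fewer than $\Delta_i$ of these steps start a marked excursion. These steps start distinct excursions, so the number of marked ones is binomial with mean at least $\gamma M_i\ge2\Delta_i$. By Chebyshev's inequality, $(s,i)$ is bad with probability at most $4/(\gamma M_i)\le32kc\delta/\gamma$. So some pair is bad with probability at most $\varepsilon/4$.

Suppose that the original run succeeds within $B$, no last excursion is marked, and no pair is bad. Then the final run reaches the goal. Assume that its $i$-th cost exceeds $B_i-\Delta_i\ge B_i/2$. Then some state $s$ is left at least $M_i$ times with positive $i$-th cost. This holds in the final run, and hence in the run entering the stage for $s$. That stage saved at least $\Delta_i$, a contradiction.\qed

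\subsection{Proof of Proposition~\ref{prop:smoothed}}
\label{app:smoothed}
For $a\in\mathbb R_{\ge0}^g$, let $F(a)\in[0,1]$ be the value $V_H$ of the model whose faces are moved inward by the relative amounts $a$. The model $\tilde\C$ corresponds to a uniform $a\in[0,\kappa]^g$. A box whose faces are moved by a further $\delta$ lies in the $\delta$-tightening of that box. Hence $F(a+\delta\mathbf 1)\le V_H(\tilde\C^\delta)\le F(a)$. The laws of $a$ and $a+\delta\mathbf 1$ have total variation distance at most $g\delta/\kappa=\varepsilon\eta$. So the nonnegative variable $V_H(\tilde\C)-V_H(\tilde\C^\delta)$ has expectation at most $\varepsilon\eta$, and Markov's inequality gives the claim.\qed

\end{document}
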